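# TUNING EXACT-SCORE GUIDANCE FROM DDPM TO DDIM: ATTAINABLE SCALE RESPONSES AND WORST-CASE SEARCH BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The strength of classifier-free guidance is usually chosen by evaluating a few candidates. We determine when such a search is reliable in the worst case. We assume continuous time, exact scores, isotropic noise, smooth data and a fixed class prior $\alpha$, and leave the dimension unrestricted. For DDIM, the known terminal-density formula shows that scale $w$ multiplies the conditional probability of an event by at most $\alpha^{1-w}$. We prove that this is the only constraint, jointly over $w\in[1,W]$: every continuous curve of label distributions obeying it is uniformly approximated by one data distribution and one labeling. Even with two equally likely classes, an attribute can appear in 99% of samples at one scale and in 1% at an arbitrarily close scale. Sampler noise $\eta>0$ makes the terminal law Lipschitz in the scale. At a fixed small tolerance, black-box selection of a constant scale takes $\Theta(1/\eta)$ evaluations in the worst case as $\eta\downarrow0$, and no finite number suffices for DDIM. The examples have very large dimension, which we do not quantify.

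## 1 INTRODUCTION

Classifier-free guidance (CFG) extrapolates from the unconditional score past the conditional score (Ho & Salimans, 2022). Its scale or schedule is normally selected by sampling at several settings and keeping the best (Wang et al., 2024). This practice presumes that nearby settings produce similar distributions.

Anonymous (2026) derives the terminal density of CFG for a family of samplers joining DDPM to DDIM. That work uses the formula to motivate a twelve-candidate search over the peak and coefficient budget of a DDIM schedule. The density is a power tilt multiplied by a path correction. For a constant scale $w\ge1$ and pure-noise initialization, the correction is at most one, but it is otherwise implicit. A sharper description of its dependence on $w$ might certify a finite search. This leads to our question:

*With exact scores and a fixed class prior, how can the terminal law vary with the guidance scale, and how many candidates are needed to find a good one?*

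Explicit dependence on the scale is known for Gaussians, and monotonicity results hold for suitable Gaussian mixtures (Bradley & Nakkiran, 2025; Wu et al., 2024). For general data, Li & Jiao (2025) and Azangulov et al. (2026) control classifier confidence under the stochastic sampler. Likelihood ratios between scales of that sampler appear in arXiv:2612.34374. Skreta et al. (2025) give the Feynman–Kac equation of the power tilt, and Jiang & Ma (2026) give the deterministic density formula. We know of no earlier converse to these formulas across scales, and no lower bound for scale selection.

Our constructions borrow kinetic forward processes from Dockhorn et al. (2022) and Fourier synthesis of parameter-dependent rotations from ensemble control (Pryor & Khaneja, 2006). A related effect, in which products of ordered positive contractions imitate rotations, is due to Ando et al. (2024).

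We make three contributions, all for exact scores, continuous time and unrestricted dimension. First, we characterize the continuous scale responses that DDIM can approximate at a given class prior, and extend the construction to power-cosine schedules. Second, we determine the order in $\eta$ of the worst-case cost of black-box scale selection at a fixed small tolerance. Third, we show that isotropic noising in high dimension can reproduce the guided outputs of general linear forward processes, up to an initialization error.

## 2 Background on guided sampling and scale selection

### 2.1 Sampling dynamics

Fix $\alpha\in(0,1)$ and $W>1$. Write $\gamma$ for the standard Gaussian density in any dimension and $\Phi$ for its one-dimensional distribution function.

A *regular pair* consists of class densities $p^c,p^{\bar c}$ on $\mathbb R^d$ whose ratios to $\gamma$ are smooth, bounded above and away from zero, and have derivatives of polynomial growth. The unconditional density is $p=\alpha p^c+(1-\alpha)p^{\bar c}$.

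A subscript $s$ denotes the law at time $s$ under $dZ=-Z\,ds+\sqrt2\,dB$. Thus $s=0$ is the data end. Put
$$K_s=\log(p_s^c/p_s),\qquad E_s=|\nabla K_s|^2,\qquad u_s=p_se^{wK_s}.$$
Since $K_s\le\log(1/\alpha)$, we have $u_s\le\alpha^{1-w}p_s^c$. For $\eta\in[0,1]$, the sampler of Anonymous (2026, Eq. 5) is
$$dX=\big[X+(1+\eta^2)\nabla\log u_s(X)\big]dt+\eta\sqrt2\,d\bar B,\qquad s=T-t.\tag{1}$$
It is DDIM at $\eta=0$ and DDPM at $\eta=1$. We write $X_s$ for its state at noising time $s$.

### 2.2 The terminal envelope

The following facts are consequences of the known density representation. Appendix A proves them in the form we need.

**Lemma 1 (Envelope).** *For a regular pair and $w\in[1,W]$, the output law of (1) started from $\gamma$ converges in total variation as $T\to\infty$. Its limit satisfies*
$$\rho^{\eta,w}\le\alpha^{1-w}p^c,\qquad \rho^{\eta,1}=p^c.\tag{2}$$
*For every $S$, it is within total variation $C_0\,\mathrm{TV}(p_S,p_S^c)$ of the output started from $p_S^c$ at time $S$, where $C_0=W\alpha^{1-W}$.*

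### 2.3 Problem formulation

**Scale responses.** A labeling is a measurable map $\ell:\mathbb R^d\to\{1,\dots,k\}$. A curve $\mu(w)$ of probability vectors is *attainable* if, for every $\varepsilon>0$, some dimension, regular pair and labeling satisfy
$$|\rho^{0,w}(\ell=j)-\mu_j(w)|\le\varepsilon\quad\text{for all }j\text{ and all }w\in[1,W].$$

**Scale selection.** An instance is a regular pair with a measurable reward $g:\mathbb R^d\to[0,1]$. Its response is $J(w)=\int g\,d\rho^{\eta,w}$. A procedure knows only $\alpha,W,\eta,\varepsilon$. It may query scales adaptively, receiving each $J(w)$ with an arbitrary error of at most $\varepsilon$. It must return $\hat w\in[1,W]$ with $J(\hat w)\ge\sup J-3\varepsilon$.

Let $N_\eta(\varepsilon)$ be the least number of queries with which a randomized procedure succeeds with probability at least $2/3$ on every instance.

## 3 The attainable scale responses of DDIM

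**Theorem 2 (Converse to the terminal law).** *A continuous curve $\mu$ on $[1,W]$ is attainable if and only if*
$$\mu_j(w)\le\alpha^{1-w}\mu_j(1)\quad\text{for all }j\text{ and }w.\tag{3}$$

Necessity is (2). Sufficiency says that the DDIM path correction imposes no further dimension-free constraint on label distributions, either at one scale or between scales.

For example, take $\alpha=1/2$ and an attribute present in half of class $c$. Condition (3) is vacuous for $w\ge2$. Above that scale, the frequency of the attribute can approximate any continuous function with values in $[0,1]$ that starts at $1/2$.

**Time schedules.** A schedule replaces $w$ in (1) by $a(s)$. Our examples can be arranged to respond only to its final value.

**Corollary 3 (Schedules).** *Fix $T$ and a compact set $\mathcal A\subset C^1[0,T]$ of schedules with values in $[1,W]$. Let $\mu$ be continuous and satisfy (3), and let $\varepsilon>0$. There are a regular pair and a labeling such that, for every $a\in\mathcal A$, DDIM started from $\gamma$ at time $T$ has label probabilities within $\varepsilon$ of $\mu(a(0))$.*

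Power-cosine schedules with peaks in $[1,W]$ and shape exponents in a compact subset of $[1,\infty)$ form such a set, and $a(0)$ is the peak. On the data of Corollary 3, the coefficient budget is essentially irrelevant, while the response can be arbitrarily sensitive to the peak.

## 4 The cost of scale selection

**Stochastic sampling.** Any positive sampler noise excludes arbitrarily fast variation.

**Proposition 4 (Continuity in the scale).** *For every regular pair, $\eta\in(0,1]$ and $w,w'\in[1,W]$,*
$$\mathrm{TV}(\rho^{\eta,w},\rho^{\eta,w'})\le(\eta+\eta^{-1})\sqrt{\tfrac12\log(1/\alpha)}\;\big|\sqrt w-\sqrt{w'}\big|.$$

At $\eta=1$, this is essentially Girsanov's theorem combined with the energy bound of Azangulov et al. (2026). The factor $1/\eta$ comes from the path-KL coefficient in Anonymous (2026, Eq. B.8). A comparison of paths could overstate the distance between outputs, but the next theorem shows that the order in $\eta$ is correct.

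**Theorem 5 (Worst-case search cost).** *For $\eta\in(0,1]$ and $\varepsilon>0$,*
$$N_\eta(\varepsilon)\le\Big\lceil(\eta+\eta^{-1})\sqrt{\tfrac18\log(1/\alpha)}\;(\sqrt W-1)/\varepsilon\Big\rceil.$$
*There is $\varepsilon_0(\alpha,W)>0$ such that, for every $0<\varepsilon\le\varepsilon_0$,*
$$N_0(\varepsilon)=\infty,\qquad N_\eta(\varepsilon)\ge c/\eta\quad\text{for }0<\eta\le\eta_0.$$
*The positive constants $c,\eta_0$ depend only on $\alpha,W,\varepsilon$.*

The upper bound uses a fixed grid that is uniform in $\sqrt w$. Adaptive search and other choices of coordinates cannot improve its order in $\eta$.

## 5 From linear noising to isotropic noising

### 5.1 A transfer principle

A *linear model* has positive Schwartz class densities on $\mathbb R^m$, prior $\alpha$, a finite horizon $T$, and forward process
$$dZ=A_sZ\,ds+\sqrt{2M_s}\,dB.$$
The matrices $A_s$ and $M_s\succeq0$ are piecewise constant. Its sampler starts from $p_T^c$ and follows
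$$dX=\big[-A_sX+(1+\eta^2)M_s\nabla\log u_s(X)\big]dt+\eta\sqrt{2M_s}\,d\bar B.\tag{4}$$
An exploding trajectory contributes zero to every expectation below.

**Proposition 6 (Transfer).** *Fix $\eta\in[0,1]$, finitely many lower semicontinuous functions $g_j:\mathbb R^m\to[0,1]$, and continuous functions $t_j$. Suppose a linear model satisfies*
$$\mathbb E\,g_j(X_0^w)>t_j(w)+C_0\,\mathrm{TV}(p_T,p_T^c)\quad\text{for all }j\text{ and }w\in[1,W].\tag{5}$$
*Then some regular pair with prior $\alpha$ and some polynomial map $h$ satisfy $\int g_j\circ h\,d\rho^{\eta,w}>t_j(w)$ for all $j$ and $w$.*

The proof, in Appendix B, uses the fact that Hermite statistics of different degrees relax at different rates under isotropic noise.

### 5.2 Kinetic noising

Append a coordinate $\xi$ that is standard Gaussian and independent of $x$ in both classes. For a piecewise constant unit vector $v_s$, consider
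$$dx=v_s\xi\,ds,\qquad d\xi=-b\xi\,ds+\sqrt{2b}\,dB.\tag{6}$$
Regressing the displacement on the stationary variable $\xi_s$ gives
$$x_s=x_0+c_s\xi_s+G_s,\qquad c_s=\int_0^sv_{s'}e^{-b(s-s')}ds'.$$
Here $G_s\sim\mathcal N(0,\Sigma_s)$ is independent of $(x_0,\xi_s)$, and $\operatorname{tr}\Sigma_s\le2s/b$.

Let $\hat u_s$ be the power tilt of the $x$-densities after convolution with $\mathcal N(0,\Sigma_s)$. Then $u_s(x,\xi)=\gamma(\xi)\hat u_s(x-c_s\xi)$, and (4) becomes
$$\begin{aligned}dx&=-v_s\xi\,dt,\\ d\xi&=-\big[\eta^2b\xi+(1+\eta^2)\,bc_s\cdot\nabla\log\hat u_s(x-c_s\xi)\big]dt+\eta\sqrt{2b}\,d\bar B.\end{aligned}\tag{7}$$
As $b\to\infty$, both $c_s$ and $\Sigma_s$ vanish, while $bc_s\to v_s$ boundedly almost everywhere. At $\eta=0$, Gronwall's inequality gives locally uniform convergence to
$$\dot x=-v_s\xi,\qquad\dot\xi=-v_s\cdot\nabla\log\hat u_0(x).\tag{8}$$
This flow conserves $\xi^2/2-\log\hat u_0(x)$, and it is global because $\hat u_0$ is bounded.

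DDIM can therefore run Hamiltonian dynamics for a long time while the class densities barely change. The oscillation frequencies depend on $w$. A small change of scale then accumulates into a large change of phase.

## 6 Conclusion and Limitations

With exact scores and unrestricted dimension, the envelope (2) is the only constraint on continuous DDIM scale responses. At a fixed small tolerance, the worst-case cost of selecting a constant scale has order $1/\eta$ as $\eta\downarrow0$.

These results do not contradict the empirical success of small grids. The data and labelings are designed, and their dimension grows with the required precision. We do not treat learned scores, a fixed number of sampling steps, or procedures that inspect the score network. The dependence of $N_\eta$ on $\varepsilon$ remains undetermined.

## A ENVELOPE AND UPPER BOUNDS

The arguments for Lemma 1 also apply to $dZ=-\Lambda Z\,ds+\sqrt{2\Lambda}\,dB$ with constant diagonal $\Lambda\succ0$, taking $E=\nabla K^\top\Lambda\nabla K$.

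**Weighted comparison.** Bounded density ratios give $|\nabla\log(u_s/\gamma)|\le Cs^{-1/2}$, so the sampler does not explode. Let $\mathcal F$ be its Fokker–Planck operator. Combining the forward equations for $\log p_s$ and $\log p_s^c$ gives
$$\partial_tu=\mathcal Fu+w(w-1)Eu.$$
If $X_T$ has density at most $Cu_T$, it follows that for $g\ge0$,
$$\mathbb E\Big[g(X_s)\exp\Big(w(w-1)\int_s^TE_{s'}(X_{s'})\,ds'\Big)\Big]\le C\int g\,u_s.\tag{A.1}$$
For $\eta=0$, this is Liouville's formula. For $\eta>0$, kill the process when it leaves a ball. Its weighted density solves the same equation as $u$ with zero boundary values, so the maximum principle bounds it by $Cu$. Let the radius tend to infinity.

**Proof of Lemma 1.** Start from the normalized tilt $u_T/\int u_T$. Jensen's inequality gives $\int u_T\ge1$, so (A.1) holds with $C=1$. Thus $X_S$ has density at most $u_S$ for every $S\le T$.

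For $1\le y\le1/\alpha$, we have $y^w-y\le C_0(y-1)$. Hence
$$\mathrm{TV}(\operatorname{Law}X_S,p_S^c)\le\int(u_S-p_S^c)_+\le C_0\,\mathrm{TV}(p_S,p_S^c).$$
The right side tends to zero as $S\to\infty$. By data processing, the output laws are Cauchy in $T$, and their limit has the stated properties. The case $S=T$ shows that the initial law tends to $\gamma$, so starting from $\gamma$ gives the same limit. ∎

**Proof of Proposition 4.** Let $w>w'$, and start both samplers from the normalized tilt at scale $w$. Apply (A.1) with $g=1$, followed by Jensen's inequality:
$$w(w-1)\,\mathbb E\int_0^TE_s(X_s)\,ds\le(w-1)\log(1/\alpha).$$
By Girsanov's theorem with localization, the path relative entropy is at most
$$\frac{(1+\eta^2)^2(w-w')^2}{4\eta^2}\cdot\frac{\log(1/\alpha)}w.$$
Apply Pinsker's inequality, use $(w-w')/\sqrt w\le2(\sqrt w-\sqrt{w'})$, and let $T\to\infty$. ∎

**The upper bound in Theorem 5.** Divide $[1,\sqrt W]$ into the stated number of equal intervals and query the squares of their midpoints. Every value of $J$ is within $\varepsilon$ of a grid value. Choosing the largest answer loses at most another $2\varepsilon$. ∎

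## B PROOF OF THE TRANSFER PRINCIPLE

### B.1 Stability

Suppose a sequence of models approaches a given model in the following sense. The quantities $\mathrm{TV}(p_T,p_T^c)$ converge, and whenever $w_n\to w$,
$$\liminf_n\mathbb E\,g_j(X_0^{n,w_n})\ge\mathbb E\,g_j(X_0^w).\tag{B.1}$$
Then (5) passes from the limit to every sufficiently late term. Otherwise, a convergent subsequence of failing scales would contradict (B.1).

By Fatou's lemma, (B.1) holds whenever the outputs converge in probability on the event that the limiting trajectory does not explode. We use this observation for every approximation below.

Multiplying by the inverse fundamental matrix of $A_s$ puts a linear model in *additive form*:
$$p_s^i=p^i*\mathcal N(0,Q_s),\qquad dX=\tfrac{1+\eta^2}2\dot Q_s\nabla\log u_s(X)\,dt+\eta\,\dot Q_s^{1/2}d\bar B.$$
Here $i\in\{c,\bar c\}$, and $Q$ is absolutely continuous with $Q_0=0$ and $\dot Q\succeq0$. The output is unchanged. We allow any such path $Q$. The additive form is invariant under increasing changes of time and invertible linear changes of coordinates.

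**Lemma 7 (Continuity).** *In additive form, (B.1) and convergence of $\mathrm{TV}(p_T,p^c_T)$ hold if the positive Schwartz class densities converge in $C_b^2\cap L^1$ to positive Schwartz densities and the paths $Q$ converge in $W^{1,1}$.*

*Proof.* The noised densities converge in $C_b^2\cap L^1$, uniformly in $s$. Since their limits are positive, the fields $\nabla\log u_s$ converge in $C^1$ on compact sets. The initial states can be coupled to agree with probability tending to one.

The noise integrals converge uniformly in probability, because $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$ for positive semidefinite matrices. Apply Gronwall's inequality on the event that the limiting path stays in a fixed ball, and then enlarge the ball. ∎

### B.2 Reduction to constant diagonal rates

We apply Lemma 7 four times, preserving (5) each time.

**Step 1: A polygonal path.** Approximate $Q$ in $W^{1,1}$ by a piecewise linear path with positive definite increments $\Delta_1,\dots,\Delta_n$.

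**Step 2: Separated rates.** For an integer $q$ and $s\in[0,1]$, put
$$f_j(s)=\frac{e^{2q^js}-1}{e^{2q^j}-1},\qquad Q_s^{(q)}=\sum_{j=1}^nf_j(s)\Delta_j.$$
At $s_j=1-q^{-j-1/2}$, for $0\le j\le n$, we have $f_i(s_j)\to\mathbf 1\{i\le j\}$ as $q\to\infty$.

Use $\sum_jf_j\in[0,n]$ as the time variable. Each $f_j$ then has derivative in $[0,1]$, and its increase on $[j-1,j]$ tends to one. Its derivative therefore converges in $L^1$ to $\mathbf 1_{[j-1,j]}$. Thus the reparametrized $Q^{(q)}$ converges in $W^{1,1}$ to the polygonal path. Fix a large $q$.

**Step 3: Extra coordinates.** On $\mathbb R^{mn}$, let $\Lambda$ equal $q^jI$ on block $j$. The process $dZ=-\Lambda Z\,ds+\sqrt{2\Lambda}\,dB$ has additive covariance $e^{2\Lambda s}-I$.

Let $V$ be the $m\times mn$ matrix with blocks $(e^{2q^j}-1)^{-1/2}\Delta_j^{1/2}$. It has rank $m$, and
$$V(e^{2\Lambda s}-I)V^\top=Q_s^{(q)}.$$
Complete its rows to a basis by a matrix $V'$. In the coordinates $(y,z)=(Vx,V'x/R)$, choose class densities $p^i(y)\gamma(z)$.

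As $R\to\infty$, the covariance path in these coordinates tends in $C^1$ to $Q^{(q)}\oplus0$. In that limit, $z$ stays fixed and $y$ follows the sampler of Step 2. Fix a large $R$ and replace $g_j$ by $g_j\circ V$.

**Step 4: Bounded ratios.** Replace each resulting class density $p^i$ by the normalization of $\psi(x/R')p^i+\gamma/R'$. Here $\psi$ is a smooth nonnegative cutoff equal to one near the origin. These densities converge in $C_b^2\cap L^1$ as $R'\to\infty$.

We obtain a *diagonal model* satisfying (5), with horizon one and positive integer rates $\lambda_k$. Its ratios $F^i=p^i/\gamma$ are positive constants plus nonnegative smooth compactly supported functions. Its evolved ratios $F_s^i$ are uniformly bounded below and have uniformly bounded derivatives.

### B.3 The Hermite lift

Replace coordinate $k$ by $N$ coordinates $x_{k,1},\dots,x_{k,N}$. With $H_\lambda$ the orthonormal Hermite polynomial of degree $\lambda$, define
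$$h_k(x)=N^{-1/2}\sum_{l=1}^NH_{\lambda_k}(x_{k,l}),\qquad\Gamma_k=|\nabla h_k|^2.$$
For $\mathcal L=\Delta-x\cdot\nabla$,
$$\mathcal Lh_k=-\lambda_kh_k,\qquad\nabla h_k\cdot\nabla h_{k'}=0\ \ (k\ne k'),\qquad\|\Gamma_k-\lambda_k\|_{L^2(\gamma)}=O(N^{-1/2}).$$
The last estimate holds because $\Gamma_k$ is an average of independent variables of mean $\lambda_k$. Under $\gamma$, the vector $h$ converges in law to a standard Gaussian.

Choose class densities $(F^i\circ h)\gamma/Z_N^i$. They form a regular pair, and $Z_N^i\to1$. Let $U_s^i$ be their ratios to $\gamma$ under isotropic noising.

**Densities and scores.** The error $e_s=Z_N^iU_s^i-F_s^i\circ h$ satisfies
$$\partial_se=\mathcal Le+\sum_k(\Gamma_k-\lambda_k)(\partial_k^2F_s^i)\circ h,\qquad e_0=0.$$
Multiplying by $e$ and integrating against $\gamma$ yields
$$\sup_{s\le1}\|e_s\|_2^2+\int_0^1\|\nabla e_s\|_2^2\,ds=O(1/N).$$
Since all ratios are bounded below, Cauchy–Schwarz gives
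$$\int_0^1\big\|\nabla h_k\cdot\nabla\log U_s^i-\lambda_k(\partial_k\log F_s^i)\circ h\big\|_{L^1(\gamma)}ds\longrightarrow0.\tag{B.2}$$
The same holds for the unconditional mixtures. The estimate on $e_1$ also shows that $\mathrm{TV}(p_1,p_1^c)$ converges to its value in the diagonal model. Likewise, the law of $h$ under $p_1^c$ converges weakly to the initial law of that model.

**Trajectories.** Start the isotropic sampler from $p_1^c$ at time one. The evidence is bounded uniformly in $N$. By (A.1), all sampler marginals are therefore at most $C\gamma$, with $C$ independent of $N$ and $w$. Itô's formula gives
$$dh_k(X)=\big[-\eta^2\lambda_kh_k+(1+\eta^2)\nabla h_k\cdot\nabla\log(u_s/\gamma)\big]dt+\eta\sqrt{2\Gamma_k}\,d\bar B_k.$$
The $\bar B_k$ can be taken to be independent Brownian motions, since the $h_k$ use disjoint coordinates.

By (B.2), the estimate on $\Gamma_k$ and the bound on the marginals, this is the diagonal sampler equation up to an integrated error tending to zero in $L^1$. That equation has globally Lipschitz coefficients. Gronwall's inequality shows that $h(X_0)$ converges in law to the diagonal output, also along $w_N\to w$.

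Thus (5) holds for large $N$. The last assertion of Lemma 1 proves Proposition 6, with polynomial map $V\circ h$. ∎

### B.4 Time schedules

Let $\eta=0$. We show that the conclusion of Proposition 6 also holds in the setting of Corollary 3, with $w=a(0)$.

By Lemma 1, the infinite-horizon outputs of the diagonal model satisfy $\mathbb Eg_j>t_j(w)$. Its DDIM velocity and the spatial derivative of that velocity are bounded by $Ce^{-s}$, uniformly over scales in $[1,W]$.

Multiply all rates by an integer $n$. After a change of time, the schedule becomes $a(s/n)$ and the horizon becomes $nT$. Since $|a(s/n)-a(0)|\le Cs/n$, Gronwall's inequality gives uniform convergence to the infinite-horizon flow with constant scale $a(0)$. The strict inequalities persist for large $n$, uniformly over $\mathcal A$.

Now repeat Section B.3 on $[0,T]$, starting from $\gamma$. Only the bound on the marginals needs a new argument. Liouville's formula expresses the sampler density as $p_se^{a(s)K_s}$ times a bounded initial factor times
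$$\exp\Big(-\int\big[\tfrac{da}{dt}K+(a^2-a)E\big]dt\Big),$$
as in Anonymous (2026, Theorem 7). Both $K$ and $da/dt$ are uniformly bounded, and $a\ge1$. The marginals are again at most $C\gamma$, and compactness of $\mathcal A$ completes the argument. ∎

## C CONSTRUCTION OF DDIM SCALE RESPONSES

We prove sufficiency in Theorem 2, together with Corollary 3.

Put $q=\mu(1)$ and replace $\mu$ by $(1-\delta)\mu+\delta q$ for a small $\delta>0$. The function $w\mapsto\log[(1-\delta)\alpha^{1-w}+\delta]$ is convex and vanishes at one, so it lies below its chord on $[1,W]$. We may therefore assume that, for some $\beta\in(\alpha,1)$,
$$\kappa(w)\mu_j(w)\le q_j,\qquad\kappa(w)=\beta^{w-1}.\tag{C.1}$$

### C.1 An ideal rearrangement

The vector $x$ consists of a coordinate $y_0$, coordinates $y_1,\dots,y_M$, coordinates $r_1,\dots,r_M$, a rounding coordinate $\zeta$, and a spare coordinate $x_*$. Take as input
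$$\nu_w=\gamma\ \text{conditioned on }\{2\Phi(|y_0|)-1<\kappa(w)\}.$$
Its density is at most $\gamma/\kappa(w)$.

Let $\iota=\arg\max_i|r_i|$. Partition $\{1,\dots,M\}$ into sets $\mathcal B_j$ of sizes $q_jM+O(1)$. The label is the index $j$ with $\iota\in\mathcal B_j$. Let $g_j$ be the indicator of the corresponding open set, excluding ties.

Write $R_{ij}(\phi)$ for rotation of $(x_i,x_j)$ through an angle $\phi$ depending on $w$ and the other coordinates. Every such map preserves $\gamma$.

**First layer.** For each $i$, rotate $(y_0,y_i)$ through $\pi/2$ on the event $\iota=i$. Let $\varrho$ be the resulting rank of $|y_\iota|$ among $|y_1|,\dots,|y_M|$, counted from the smallest.

Under input $\gamma$, this rank is uniform. Under $\nu_w$, each rank therefore has probability at most $1/(\kappa(w)M)$. The law of large numbers also gives $\varrho/M\le\kappa(w)+o(1)$ with probability tending to one. Hence $\varrho$ is within total variation $o(1)$ of the uniform law on $\{1,\dots,\lfloor\kappa(w)M\rfloor\}$, uniformly in $w$.

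**Second layer.** Take a fine grid of scales $w_a$. By (C.1), there is a permutation $\sigma_a$ that sends $\kappa(w_a)\mu_j(w_a)M+O(k)$ of the first $\lfloor\kappa(w_a)M\rfloor$ integers into $\mathcal B_j$, for each $j$.

Round $w$ to one of its two neighboring grid points $w_a$, using $\Phi(\zeta)$ and linearly interpolated probabilities. Move $|r_i|$ to position $\sigma_a(\operatorname{rank}|y_i|)$. The new value of $\iota$ is $\sigma_a(\varrho)$. For a fine grid and large $M$,
$$\mathbb E g_j>\mu_j(w)-\varepsilon/k\quad\text{for all }j,w.\tag{C.2}$$

The applied permutation depends only on $(w,y,\zeta)$. Write each possible permutation as a product of transpositions. Implement each transposition by a quarter-turn, switched on when that permutation is selected.

Both layers are thus finite products of maps $R_{ij}(\phi)$. Each angle is bounded, is independent of $x_*$, and is continuous in $w$ as an element of $L^1(\gamma)$.

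### C.2 Angles affine in the scale

Call $R_{ij}(a+\vartheta w)$ a *gate* if $\vartheta\ge0$ is constant and $a\in C_b^\infty$ depends only on the other coordinates. Exchanging $i$ and $j$ also provides negative $\vartheta$.

Each angle in Section C.1 can be approximated in $\sup_w\|\cdot\|_{L^1(\gamma)}$ by finite sums of terms $a(x)\cos(\vartheta w)$, with $a\in C_b^\infty$ independent of $x_i,x_j,x_*$. This follows from a partition of unity in $w$ and the Stone–Weierstrass theorem. The rotations belonging to these terms commute. Each is a limit of products of gates:
$$\Big[R_{j*}(\vartheta w)R_{ij}(\tfrac a{2n})R_{j*}(-2\vartheta w)R_{ij}(\tfrac a{2n})R_{j*}(\vartheta w)\Big]^n\longrightarrow R_{ij}(a\cos\vartheta w).$$
Indeed, the two conjugated generators have the same $(i,j)$ component $\cos(\vartheta w)$ and opposite $(i,*)$ components. The Lie product formula applies uniformly.

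Composition of $\gamma$-preserving maps is continuous for convergence in measure. Also, $\nu_w\le\gamma/\kappa(W)$, and $\nu_w$ is continuous in total variation. By Section B.1, some fixed finite product of gates therefore satisfies (C.2).

### C.3 Producing the input law

Consider the one-dimensional densities
$$p^c=\gamma,\qquad p^{(L)}=\beta\gamma+\frac{1-\beta}L\int_L^{2L}\mathcal N(0,1+e^{2r})\,dr.$$
Add noise of variance $e^{2L\lambda}-1$, for $0\le\lambda\le3$. At $\lambda=3$, the two laws have total variation distance tending to zero as $L\to\infty$.

Put $z=ye^{-L\lambda}$, $U=2\Phi(z)-1$, and $\theta(x)=2\Phi(z/\sqrt{1+e^{2x}})-1$. Twice the unconditional distribution function, minus one, equals
$$G(\lambda,U)=\beta U+\frac{1-\beta}L\int_L^{2L}\theta(r-L\lambda)\,dr.$$
The conditional probability flow conserves $U$, and the unconditional flow conserves $G$. Their guided combination consequently satisfies
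$$\frac{dU}{d\lambda}=(w-1)\frac{\partial_\lambda G}{\partial_UG}.$$

Let $f(\lambda)=\beta+(1-\beta)\min\{1,(\lambda-1)_+\}$. As $L\to\infty$,
$$\partial_UG\to f(\lambda),\qquad\partial_\lambda G=(1-\beta)\big[\theta(L-L\lambda)-\theta(2L-L\lambda)\big]\to f'(\lambda)U.$$
For almost every $\lambda$, convergence is uniform on compact subsets of $-1<U<1$, with bounds independent of $\lambda$ and $L$. Moreover, $\partial_UG\ge\beta$.

By Gronwall's inequality, the flow converges to the one with $U\propto f(\lambda)^{w-1}$. From $\lambda=3$ to $0$, it multiplies the initially uniform variable $U$ by $\kappa(w)$. Applied to $y_0$, this produces $\nu_w$.

### C.4 Assembling a linear model

For each gate $R_{ij}(a_l+\vartheta_lw)$ in the product, append a coordinate $z_l$. Append one momentum coordinate $\xi$ as in Section 5.2. For an integer $n$, put $\delta_n=1/(\pi n)$ and define the data as follows.

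- Under $p^c$, the vector $x$ is standard Gaussian. Given $x$, the $z_l$ are independent centered Gaussians of precisions $1+\delta_n(a_l(x)+\vartheta_l)$.
- Under $p$, the coordinate $y_0$ has density $p^{(L)}$, and the other coordinates of $x$ are independent standard Gaussians. Given $x$, the $z_l$ are independent centered Gaussians of precisions $1+\delta_na_l(x)$.

Since $\vartheta_l\ge0$, we have $p^c/p\le\beta^{-1}(1+O(\delta_n))<\alpha^{-1}$ for large $n$. Thus $p^{\bar c}=(p-\alpha p^c)/(1-\alpha)$ is a positive Schwartz density.

The flow (8), with position vector $(x,z)$, supplies two operations.

1. Along $z_l$, it is exactly a harmonic oscillator of squared frequency $1+\delta_n(a_l(x)+\vartheta_lw)$. Run it for time $2\pi n$. As $n\to\infty$, the resulting map tends to rotation of $(z_l,\xi)$ through $a_l(x)+\vartheta_lw$.
2. Along any coordinate, run it for a fixed time. As $n\to\infty$ and then $L\to\infty$, it tends to an ordinary rotation of that coordinate with $\xi$. Here we use $\nabla\log p^{(L)}\to\nabla\log\gamma$ locally uniformly.

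Rotations of the second kind generate $SO(4)$ on $(x_i,x_j,z_l,\xi)$. In particular, a finite product of them exchanges $(x_i,x_j)$ with $(z_l,\xi)$. Conjugating the first operation by this exchange gives the required gate.

Define the forward process to run (6) through the required directions in reverse order, and then to add the noise of Section C.3 to $y_0$. Its sampler first compresses $y_0$ and then executes the gates.

More precisely, take the limits $b\to\infty$, $n\to\infty$ and $L\to\infty$, in that order. In the first two limits, the densities entering the final noising stage converge in $C_b^2\cap L^1$, so Lemma 7 applies to that stage. Equations (7)–(8) and the two operations above handle the kinetic stage. Section C.3 handles the last limit.

All these convergences hold along convergent sequences of scales, and $\mathrm{TV}(p_T,p_T^c)$ tends to zero. By Section B.1, we can choose $L$, then $n$, then $b$, so that (5) holds with $t_j=\mu_j-\varepsilon/k$.

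Proposition 6 gives a regular pair. Compose the labeling with $h$, resolving ties arbitrarily. Each label probability exceeds $\mu_j(w)-\varepsilon/k$. The probabilities sum to one, so each is within $\varepsilon$ of $\mu_j(w)$. This proves Theorem 2, and Section B.4 gives Corollary 3. ∎

## D LOWER BOUNDS FOR SCALE SELECTION

### D.1 Reduction to narrow peaks

Suppose there are $n$ disjoint intervals $I_i\subset[1,W]$ and instances with
$$|J_i-\tfrac12|\le\varepsilon\ \text{ outside }I_i,\qquad\sup J_i>\tfrac12+4\varepsilon.\tag{D.1}$$
On instance $i$, the answer $1/2$ is admissible outside $I_i$, and success requires an output in $I_i$. When all answers equal $1/2$, a procedure's $m$ queries and its output meet at most $m+1$ intervals. Its success probability, averaged over $i$, is at most $(m+1)/n$. Hence $N_\eta(\varepsilon)\ge2n/3-1$.

For $\eta=0$, use Theorem 2 with two labels and $\mu(1)=(1/2,1/2)$. Give $\mu_1$ a bump of height $6\varepsilon$ in any subinterval of $[(1+W)/2,W]$. Condition (3) holds for small $\varepsilon$. We obtain (D.1) for every $n$, so $N_0(\varepsilon)=\infty$.

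### D.2 Peaks of width $O(\eta)$

Let $z$ and $\xi$ be independent standard Gaussians, and put $\theta=1+\Phi(z)$. Given these variables, let $y$ be centered Gaussian with variance $\theta^2$ under $p$ and $\alpha\theta^2$ under $p^c$. Then $p^c/p\le\alpha^{-1/2}<\alpha^{-1}$, so this defines positive Schwartz class densities with prior $\alpha$.

Run (6) along $y$ with $b=1/\eta$ for time $\tau/\eta$, where $\tau\le1$. Then add noise of variance $R$ to $y$. The coordinate $z$ stays fixed, and conditionally on it the sampler is linear. Also, $\mathrm{TV}(p_T,p_T^c)=O(1/R)$.

We will choose $R$ large, then $\tau$ small, then $\eta$ small. All estimates are uniform over $w\in[1,W]$ and $\theta\in[1,2]$. Define the precision
$$\Omega(w,\theta,x)=\frac w{\alpha\theta^2+x}-\frac{w-1}{\theta^2+x}>0.$$

**The first sampling stage.** This stage acts on $y-c_{\tau/\eta}\xi$ and leaves the independent variable $\xi$ fixed. As $\eta,\tau\to0$, it tends to one-dimensional Gaussian DDIM. Along that flow, $y^2$ is proportional to $(\alpha\theta^2+x)^w(\theta^2+x)^{1-w}$, where $x$ is the added variance. The output variance is therefore
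$$\alpha^w\theta^2\Big(\frac{\theta^2+R}{\alpha\theta^2+R}\Big)^{w-1}\longrightarrow\alpha^w\theta^2\qquad(R\to\infty).$$
Multiplying by $\Omega(w,\theta,0)$ gives
$$\chi(w)=\alpha^{w-1}\big(w-(w-1)\alpha\big).$$
The weighted arithmetic–geometric mean inequality shows that $\chi(w)<1$ for $w>1$.

**The kinetic stage.** Here $c_s=\eta(1-e^{-s/\eta})$ and
$$\Sigma_s=2\eta(s-c_s)-c_s^2=2\eta s+O(\eta^2).$$
Put $\omega_s^2=\Omega(w,\theta,2\eta s)$ and $\mathcal Z=\omega_sy+i\xi$. Since $|\dot\omega_s|=O(\eta)$, equation (7) gives
$$d\mathcal Z=i\omega_s\mathcal Z\,dt+O(\eta+e^{-s/\eta})|\mathcal Z|\,dt+i\sqrt{2\eta}\,d\bar B.$$
The error coefficient has integral $O(\tau+\eta)$, and the accumulated noise has $L^2$ norm $\sqrt{2\tau}$. By Gronwall's inequality in the rotating frame, this stage multiplies $\mathcal Z$ by $e^{i\Theta_w}$ up to an $L^2$ error $O(\sqrt\tau+\eta)$, where
$$\Theta_w(\theta)=\frac1\eta\int_0^\tau\sqrt{\Omega(w,\theta,2x)}\,dx.$$
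Given $\theta$, the output $\xi$ is thus arbitrarily close in $L^2$ to a centered Gaussian of variance
$$\frac{1+\chi(w)}2+\frac{1-\chi(w)}2\cos2\Theta_w(\theta)\le1.\tag{D.2}$$

**Averaging the phases.** As $\tau\to0$, the function $(\eta/\tau)\Theta_w(\theta)$ converges in $C^3$ to
$$\theta^{-1}\sqrt{w/\alpha-w+1}.$$
Both $\partial_\theta$ and $\partial_w\partial_\theta$ of this limit are bounded above by a negative constant. The variable $\theta$ is uniform on $(1,2)$. For small $\tau$, one integration by parts therefore gives
$$\begin{aligned}|\mathbb E\cos2\Theta_{w^*}|+|\mathbb E\cos2(\Theta_w+\Theta_{w^*})|&\le C\eta/\tau,\\ |\mathbb E\cos2(\Theta_w-\Theta_{w^*})|&\le\frac{C\eta}{\tau|w-w^*|}.\end{aligned}\tag{D.3}$$

**The rewards.** For $w^*\in[(1+W)/2,W]$, set $D=\varepsilon^{-2/3}$ and
$$g_{w^*}=\frac12+\frac{\min(\xi^2,D)}{2D}\cos2\Theta_{w^*}(\theta)\in[0,1].$$
For a centered Gaussian of variance at most one, truncating its square at $D$ changes the mean by at most $3/D$. The resulting error in the reward is at most $\frac32\varepsilon^{4/3}$.

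For small $\varepsilon$, equations (D.2)–(D.3) let us choose $R,\tau,\eta_0$ so that, for all $0<\eta\le\eta_0$,
$$\Big|\mathbb Eg_{w^*}(X_0^w)-\frac12-\frac{1-\chi(w)}{8D}\,\mathbb E\cos2(\Theta_w-\Theta_{w^*})\Big|\le\frac\varepsilon4,$$
and $C_0\,\mathrm{TV}(p_T,p_T^c)\le\varepsilon/8$.

At $w=w^*$, the cosine term equals $(1-\chi(w^*))\varepsilon^{2/3}/8$. This is at least $6\varepsilon$ once $\varepsilon\le\varepsilon_0(\alpha,W)$. By (D.3), its absolute value is at most $\varepsilon/4$ whenever $|w-w^*|\ge C'\eta$, where $C'$ depends only on $\alpha,W,\varepsilon$.

The expectations in this conditionally linear model are continuous in $w$. Apply Proposition 6 to $g_{w^*}$ and $1-g_{w^*}$, with thresholds $\varepsilon/4$ below their expectations. It gives a regular pair whose response is uniformly within $\varepsilon/4$ of the one above. That response satisfies (D.1) on the interval of radius $C'\eta$ around $w^*$.

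The range $[(1+W)/2,W]$ contains $\Omega(1/\eta)$ disjoint intervals of this radius. Section D.1 yields $N_\eta(\varepsilon)\ge c/\eta$ for small $\eta$, completing the proof of Theorem 5. ∎
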